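# Exact Risk of Exponential Family Density Estimators up to Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

*Abstract.* A density on the unit interval is estimated from $n$ observations by unrestricted maximum likelihood in an $m$-dimensional exponential family. The true and reference densities are assumed to have bounded logarithms, and no smoothness is required. For trigonometric families we show that the expected Kullback–Leibler loss is $(1+o(1))(D_m^*+m/2n)$ whenever $m/n\to0$, where $D_m^*$ is the approximation error. The risk remains of this order for all $m\le cn$, with $c$ depending on the bound for the logarithms, and this range is optimal up to the value of $c$. For polynomial families the same formula holds when $m^2\log n/n\to0$. Among trigonometric families of dimension $o(n/\log n)$, Akaike's criterion attains the least risk up to a factor $1+o(1)$ and an additive term of order $(\log n)^2/n$.

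**1. Introduction.** Let $\hat p_{n,m}$ be the maximum likelihood estimator of a density $p$ in an exponential family of dimension $m$. Barron and Sheu (1991) proved that its Kullback–Leibler loss is $O_{pr}(m^{-2r}+m/n)$ when $\log p$ has $r$ square-integrable derivatives. They require $m^2/n\to0$ for trigonometric series and splines, and $m^3/n\to0$ for polynomials. We show that for trigonometric series the correct condition is that $m$ be at most a constant multiple of $n$. The bound holds in expectation, needs only a bounded log-density, and has the exact leading constant as $m/n\to0$. The same analysis gives the exact risk for polynomials when $m^2\log n/n\to0$.

Growth conditions of the Barron–Sheu type also appear in Stone (1990) for log-splines, in Huang (2001) for general concave likelihoods and in Butucea, Delmas, Dutfoy and Fischer (2016) for additive models. They serve to keep the estimated log-density uniformly bounded with high probability. Portnoy (1988) studies correctly specified families of growing dimension. Yang and Barron (1998), Barron, Birgé and Massart (1999) and Castellan (2003) bound the Hellinger risk of penalized likelihood estimators. Such bounds do not control the Kullback–Leibler risk, which is sensitive to very small values of the estimate.

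The term $m/2n$ is classical for a fixed, correctly specified family; Sheena (2021) gives expansions under misspecification. Le Priol, Kunstner, Scieur and Lacoste-Julien (2022) pose finite-sample bounds for the expected loss of maximum likelihood in exponential families as an open problem. Finite-sample bounds in probability are given by Ostrovskii and Bach (2021) under self-concordance, and by Chardon, Lerasle and Mourtada (2024) for logistic regression. We know of no earlier bound on the Kullback–Leibler risk of $\hat p_{n,m}$ with $m$ proportional to $n$.

A new difficulty arises once $m$ exceeds the order $n/\log n$. Below that order, the empirical and population norms of trigonometric polynomials are comparable [Gröchenig, Pötscher and Rauhut (2007)]. When $m$ is proportional to $n$, the largest gap in the sample has length of order $\log n/n$, and a polynomial can be larger there, by a power of $n$, than at any observation. We must show that the likelihood maximizer makes little use of this freedom. To do so, we build from the likelihood equations an analytic function whose real part dominates local empirical averages of $|\log\hat p|$ and whose values lie in a sector away from the gaps. Cauchy's theorem along a curve that avoids the gaps then bounds a moment of $|\log\hat p|$ of order greater than one.

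Integrating a power of a function with values in a sector is a classical device in the theory of conjugate functions [Zygmund (1959), Chapter VII]. The gain of integrability is analogous to that of Meyers (1963) for elliptic equations. Our sampling inequality uses the maximal function of Peetre (1975) and is related to the inequality of Coppersmith and Rivlin (1992).

Section 2 states the results. Sections 3, 4 and 5 develop the tools, and Section 6 proves the risk formula. Section 7 contains the lower bounds, and Section 8 treats the choice of dimension.

**2. Formulation and discussion of results.** Let $X_1,\dots,X_n$ be independent with density $p$ on $[0,1]$, and let $p_0$ be a reference density. We assume throughout that

$$|\log p|\le\gamma,\qquad |\log p_0|\le\gamma. \tag{2.1}$$

Positive constants $c,C$ depend only on $\gamma$ unless stated otherwise, and may change from line to line. Write $Pu=\int up$, $P_nu=n^{-1}\sum u(X_i)$ and $f=\log(p/p_0)$.

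In the *trigonometric case*, $m=2N\ge2$ and $S_m$ is the space of real trigonometric polynomials of degree at most $N$. In the *polynomial case*, $S_m$ is the space of algebraic polynomials of degree at most $m$, where $m\ge1$. The family consists of the densities $p_0e^g$ with $g\in S_m$.

The estimator $\hat p=\hat p_{n,m}=p_0e^{\hat g}$ is found by maximizing $P_ng-\int p_0e^g$ over $S_m$. Replacing $P_n$ by $P$ gives the information projection $p^*=p_0e^{g^*}$. They satisfy

$$\int u\hat p=P_nu,\qquad \int up^*=Pu,\qquad u\in S_m. \tag{2.2}$$

Both objectives are strictly concave. The second tends to $-\infty$ along every ray, and so does the first if there are more than $m$ distinct observations. Thus $p^*$ exists, and $\hat p$ exists almost surely when $n>m$. With $D(p\|q)=\int p\log(p/q)$, put

$$D_m=D(p\|\hat p_{n,m}),\qquad D_m^*=D(p\|p^*),\qquad R_m=D_m^*+\frac m{2n}.$$

We set $D_m=\infty$ when the estimator does not exist.

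THEOREM 1. *Assume* (2.1). *In the trigonometric case, if $m\le cn$, then*

$$\left|\frac{ED_m}{R_m}-1\right|\le C\left(\frac mn\log\frac nm\right)^{1/2}. \tag{2.3}$$

*In the polynomial case, if $m^2\log(en)\le cn$, then*

$$\left|\frac{ED_m}{R_m}-1\right|\le C\left(\frac{m^2\log(en)}n\right)^{1/2}. \tag{2.4}$$

REMARK 1. Suppose also that $f$ lies in the Sobolev space $W_2^r$. Take the periodic space and any real $r>0$ in the trigonometric case, and any integer $r\ge1$ in the polynomial case. Then $D_m^*=O(m^{-2r})$ (see Section 6), so

$$ED_m=O(m^{-2r}+m/n)$$

throughout the stated ranges, uniformly over bounded Sobolev balls subject to (2.1). This contains the trigonometric and polynomial parts of Theorem 1 of Barron and Sheu. Taking $m$ of order $n^{1/(2r+1)}$ gives risk of order $n^{-2r/(2r+1)}$, the usual minimax rate [Yang and Barron (1999)].

REMARK 2. We do not treat splines. There the estimator can fail to exist with positive probability [Barron and Sheu (1991), Remark 3], which makes the risk infinite. We also make no claim that the range in (2.4) is optimal.

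The range in (2.3) is optimal in the following sense.

THEOREM 2. *Assume* (2.1), *in the trigonometric case.*

(i) *For all $m$ and $n$, $ED_m\ge c\min(m/n,1)$.*

(ii) *If $p$ is continuous and $\liminf m_n/n>(4/\pi)\min p$, then $\liminf n^{-1}\log ED_{m_n}>0$.*

REMARK 3. Under (2.1), $D_m^*\to0$ as $m\to\infty$. Hence, for $m_n\to\infty$, the trigonometric risk tends to zero *if and only if* $m_n/n\to0$. Part (ii) shows that the constant $c$ in Theorem 1 must depend on $\gamma$, and that the risk is exponentially large when $m/n$ stays above a constant greater than $4/\pi$, even for uniform $p$. We do not determine the critical ratio.

Barron and Sheu leave the choice of $m$ aside. The next result is an analogue, for the Kullback–Leibler risk, of the efficiency theorem of Shibata (1981) for regression. Saumard and Navarro (2018) study a corrected Akaike criterion for histograms.

THEOREM 3. *Assume* (2.1), *in the trigonometric case, and let $0<\eta<1$. There are $c,C$, depending only on $\gamma$ and $\eta$, with the following property. If $n\ge2$, $2\le\bar m\le cn/\log n$, and $\hat m$ minimizes $-P_n\log\hat p_{n,m}+m/n$ over even $m\in[2,\bar m]$, then*

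$$ED_{\hat m}\le(1+\eta)\,E\min_{m\le\bar m}D_m+C\frac{(\log n)^2}n.$$

With $\bar m$ of order $n/(\log n)^2$, the selected estimator therefore attains the rates of Remark 1 for all $r>0$ simultaneously.

Theorem 1 follows from a general result and an integrability bound. Put $\varphi(t)=e^t-1-t$, $\hat h=\hat g-f$ and $h^*=g^*-f$.

THEOREM 4. *Assume* (2.1). *Let $S_m$ be any $(m+1)$-dimensional space of bounded functions containing the constants, for which $\hat p$ exists almost surely. Suppose that, for some $\rho\le1$, $\epsilon>0$ and $H\ge1$,*

$$\sup_x u(x)^2\le\rho n\,Pu^2\quad(u\in S_m),\qquad EP\big[\varphi(\hat h)^{1+\epsilon}\big]\le H^{1+\epsilon}.$$

*Put $\delta^2=\rho\log(eHn/m)$. If $\delta\le c_\epsilon$, then $|ED_m/R_m-1|\le C_\epsilon\delta$. The constants depend only on $\epsilon$.*

THEOREM 5. *Assume* (2.1), *in the trigonometric case. There is $\epsilon>0$, depending only on $\gamma$, such that for $m\le cn$,*

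$$E\int\big(|\log\hat p|+\hat p\big)^{1+\epsilon}\le C.$$

**3. Likelihood inequalities.** We have $D_m=P\varphi(\hat h)$ and $D_m^*=P\varphi(h^*)=\min_{g\in S_m}P\varphi(g-f)$. We shall use the elementary bounds

$$\max(|t|,|e^t-1|)\le\sqrt{2\varphi(t)}+\varphi(t),\qquad e^t\le2+2\varphi(t). \tag{3.1}$$

Let $1,e_1,\dots,e_m$ be an orthonormal basis of $S_m$ in $L_2(p)$, and define

$$K(x,y)=\sum_{k=1}^me_k(x)e_k(y),\qquad w(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad v(x)=\frac{K(x,x)}n.$$

Then $P(wu)=(P_n-P)u$ for $u\in S_m$. Also $Ew(x)=0$, $Ew(x)^2=v(x)$ and $Pv=m/n$. By (2.2),

$$P[w(e^{\hat h}-1)]=Pw^2,\qquad\text{so}\qquad P(w\hat h)=Pw^2-P[w\varphi(\hat h)]. \tag{3.2}$$

LEMMA 1. *For every function $s$ with $|s|\le1/2$,*

$$P[(1+w)\varphi(\hat h)]\le D_m^*+\int p^*\varphi(w)-P(wh^*), \tag{3.3}$$

$$D_m\ge D_m^*+\int(\hat p-p^*)s-\int p^*\left(\tfrac12s^2+|s|^3\right). \tag{3.4}$$

PROOF. Up to a term free of $g$, the objective $P_ng-\int p_0e^g$ equals $P[wh-\varphi(h)]$, where $h=g-f$. Comparing $\hat g$ with $g^*+w$ gives

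$$P(w\hat h)-P\varphi(\hat h)\ge P(wh^*)+Pw^2-P\varphi(h^*+w).$$

Now $\varphi(h^*+w)=\varphi(h^*)+e^{h^*}\varphi(w)+(e^{h^*}-1)w$, and the last term has $P$-integral zero by (2.2). Substituting (3.2) proves (3.3).

By (2.2), $D_m=D_m^*+\int p^*\varphi(\hat g-g^*)$. Minimizing over $t$ shows that $\varphi(t)-s(e^t-1)\ge s+\log(1-s)\ge-s^2/2-|s|^3$. This gives (3.4). □

LEMMA 2. *Suppose $v\le\rho\le1$ everywhere. At each point $x$, for $0<t\le1$ and $q\ge1$,*

$$E\varphi(w)\le\tfrac12v(1+C\rho),\qquad E|w|^3\le2\sqrt\rho\,v,$$

$$\big(E|w|^q1_{\{|w|>t\}}\big)^{1/q}\le C_q\sqrt\rho\,e^{-t^2/(6q\rho)}.$$

*The constants do not depend on $\gamma$.*

PROOF. The variable $w(x)$ is a sum of independent centered terms bounded by $\rho$. Bennett's bound $Ee^w\le\exp(v\varphi(\rho)/\rho^2)$ gives the first claim. The second follows from $Ew^4\le3v^2+\rho^2v\le4\rho v$. Bernstein's inequality gives $E|w|^{2q}\le C_q\rho^q$ and

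$$\Pr(|w(x)|>t)\le2e^{-t^2/(3\rho)}. \tag{3.5}$$

The third claim follows by the Cauchy–Schwarz inequality. □

**4. Bounds from sample values.** In Lemmas 3 and 4, $P$ is any continuous distribution on the circle $\mathbb R/\mathbb Z$, and $g$ is a real trigonometric polynomial of degree at most $N$. Functions and measures are extended periodically to $\mathbb R$. For $z=x+iy$ with $y>0$, the Poisson integral of a measure $\nu$ is

$$\mathcal Q\nu(z)=\frac1\pi\int_{\mathbb R}\frac{y}{(x-t)^2+y^2}\,d\nu(t).$$

Put $\langle x\rangle=1+N|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. At height $1/N$ the Poisson kernel is comparable to $N\langle x-t\rangle^{-2}$. Define

$$g^\#(x)=\sup_y|g(y)|\langle x-y\rangle^{-4},\qquad U_x=\mathcal Q(|g|P_n)(x+i/N).$$

Fix a real, even Schwartz function $\psi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_N(x)=N\psi(Nx)$. Since $g'=g*\psi_N'$, we have $(g')^\#\le BNg^\#$ with $B=\int|\psi'(t)|(1+|t|)^4dt$. Iterating,

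$$|g^{(k)}(y)|\le(BN)^k\langle x-y\rangle^4g^\#(x). \tag{4.1}$$

Fix an even integer $\kappa\ge5000eB$ and let $M=\kappa N$. The *cells* are the intervals $I_j=[j/M,(j+1)/M)$. Put $\mu=\min_jP(I_j)$, assumed positive, and $\lambda=n\mu$. Call $I_j$ *good* if $P_n(I_j)\ge P(I_j)/2$, and *bad* otherwise.

Let $\ell_j$ be the least integer $\ell\in[1,M/2]$ such that at least $\ell$ of $I_j,\dots,I_{j+2\ell-1}$ are good, or $M/2$ if there is none. Write $\ell(y)=\ell_j$ for $y\in I_j$. Let $\Omega_0$ be the event that at least half of the cells in a period are good. On $\Omega_0$ a suitable $\ell$ exists for every $j$.

LEMMA 3. *On $\Omega_0$, for all $g$ and $x$, with $C$ absolute,*

$$g^\#(x)\le\frac{C\,U_x}{N\mu}\,\sup_y\frac{200^{\ell(y)}}{\langle x-y\rangle^2}.$$

PROOF. Fix $y\in I_j$, and let $\ell=\ell_j$ and $k=\lceil\ell/2\rceil$. Take alternate good cells in the window $I_j,\dots,I_{j+2\ell-1}$, and in each choose the observation at which $|g|$ is least. This gives points $t_1<\dots<t_k$, at least $1/M$ apart, in an interval of length at most $4k/M$ that contains $y$.

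Interpolate $g$ at these points by an algebraic polynomial of degree less than $k$. The absolute values of the Lagrange basis polynomials at $y$ sum to at most

$$(4k)^{k-1}\sum_{i=1}^k\frac1{(i-1)!(k-i)!}=\frac{(8k)^{k-1}}{(k-1)!}\le22^\ell.$$

By (4.1), the interpolation error at $y$ is at most

$$\frac{(4k/M)^k}{k!}(BN)^k(1+4k)^4g^\#(y)\le\left(\frac{2500eB}\kappa\right)^kg^\#(y)\le\tfrac12g^\#(y).$$

If $I$ is the good cell containing $t_i$, then

$$|g(t_i)|\le\frac2\mu\int_I|g|\,dP_n\le\frac C{N\mu}\,9^\ell\langle x-y\rangle^2U_x.$$

Therefore $|g(y)|\le C(N\mu)^{-1}200^\ell\langle x-y\rangle^2U_x+\frac12g^\#(y)$. Multiply by $\langle x-y\rangle^{-4}$, use $g^\#(y)\le\langle x-y\rangle^4g^\#(x)$, and take the supremum over $y$. □

LEMMA 4. *Let $a\ge2$ and $q\ge1$. Let $\omega_0,\dots,\omega_{M-1}$ be weights in $[0,\omega]$ with sum* 1. *If $\lambda\ge\lambda_0(a,q)$, then*

$$\Pr(\Omega_0^c)\le2e^{-\lambda M/32},\qquad E\Big(\sum_j\omega_ja^{\ell_j}-2a\Big)_+^{2q}\le C_{a,q}\,\omega^q.$$

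*In particular, $Ea^{\ell_j}\le C_{a,q}$ for each $j$.*

PROOF. Consider a nonnegative function of the cell counts that is nondecreasing in all of them, or nonincreasing in all of them. Its expectation is at most twice its expectation for a Poisson($n$) number of observations, because that distribution has median $n$ [see Mitzenmacher and Upfal (2005), Chapter 5]. We may thus take the counts to be independent Poisson variables. Each cell is then bad with probability at most $e^{-\lambda/8}$.

Let $\xi_{j,\ell}$ indicate that more than $\ell$ of $I_j,\dots,I_{j+2\ell-1}$ are bad. Then $E\xi_{j,\ell}\le\theta^\ell$ with $\theta=4e^{-\lambda/8}$. The case $\ell=M/2$ gives the first claim. Next,

$$a^{\ell_j}\le a+\sum_{\ell=1}^{M/2}a^{\ell+1}\xi_{j,\ell},$$

and the right side has mean at most $2a$ when $a\theta\le1/2$.

For fixed $\ell$, each window meets at most $4\ell-2$ others on the circle. So the windows split into at most $4\ell$ classes of disjoint windows. The Marcinkiewicz–Zygmund inequality, applied within each class, gives

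$$\Big\|\sum_j\omega_j(\xi_{j,\ell}-E\xi_{j,\ell})\Big\|_{2q}\le C_q\,\ell\sqrt\omega\,\theta^{\ell/2q}.$$

Multiply by $a^{\ell+1}$ and sum over $\ell$. For the last claim, put all the weight on one cell. □

We return to the estimator and obtain a crude bound for use on events of small probability.

LEMMA 5. *In the trigonometric case with $m\le cn$, and in the polynomial case with $m^2\le cn$, we have $EP\varphi(\hat h)^4\le Cm^{33}$.*

PROOF. Write $g=\hat g$ and $\Gamma=1+\|g\|_\infty$. The Bernstein and Markov inequalities give $\|g'\|_\infty\le Cm^2\Gamma$. Hence $g\ge\max g-C$ on an interval of length $1/(2m^2\Gamma)$. Since $\int p_0e^g=1$,

$$\|e^g\|_\infty\le Cm^2\Gamma. \tag{4.2}$$

Let $\Lambda=\sup_{0\ne u\in S_m}\|u\|_\infty/P_n|u|$. By (2.2), $P_ng=D(\hat p\|p_0)\ge0$, so $P_n|g|\le2\max g$. Thus $\Gamma\le1+2\Lambda\log(Cm^2\Gamma)$, which implies $\Gamma\le Cm^2\Lambda^2$. Consequently $\|\varphi(\hat h)\|_\infty\le Cm^4\Lambda^2$, and it suffices to show that $E\Lambda^8\le Cm^{17}$.

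In the polynomial case, write $X_i=\sin^2\pi\Theta_i$, choosing between the two solutions on the circle by independent fair coin tosses. Members of $S_m$ become trigonometric polynomials of degree $N=m$, and $\mu\ge c/m^2$. In the trigonometric case $\mu\ge c/m$. In both cases the sample on the circle has density at most $b=2e^\gamma$, and $\lambda$ is as large as we please if $c$ is small.

On $\Omega_0$, Lemma 3 and the bound $U_x\le CNP_n|g|$ give $\Lambda\le C\mu^{-1}\max_j200^{\ell_j}$. By Lemma 4, $E[\Lambda^8;\Omega_0]\le CM\mu^{-8}$.

To handle $\Omega_0^c$, let $d=4N+2$ and divide the circle into $kd$ equal arcs. Suppose at least $d$ arcs are occupied. Then there are $2N+1$ observations $t_i$ with cyclic spacings at least $1/(kd)$. For each $i$,

$$\prod_{l\ne i}|\sin\pi(t_i-t_l)|\ge(2/kd)^{2N}(N!)^2\ge(3ek)^{-2N}.$$

Trigonometric Lagrange interpolation gives $\Lambda\le n(3ek)^{2N}$. The probability that fewer than $d$ arcs are occupied is at most

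$$\binom{kd}d(b/k)^n\le k^{-n/2},\qquad k\ge eb^4,\ n\ge4d.$$

Since $n\ge\lambda N$, summing over $k$ gives $E\Lambda^{16}\le n^{16}C^N$ for large $\lambda$. As $n=\lambda/\mu$, the Cauchy–Schwarz inequality yields

$$E[\Lambda^8;\Omega_0^c]\le2\mu^{-8}\lambda^8C^Ne^{-\lambda M/64}\le C\mu^{-8}.$$

Finally, $M\mu^{-8}\le Cm^{17}$. □

**5. Integrability of the estimated log-density.** This section concerns the trigonometric case. Write $g=\hat g$ and $\sigma=\hat p\,dx-P_n$. By (2.2), $\sigma$ annihilates all trigonometric polynomials of degree at most $N$. The Herglotz transform of a real measure $\nu$ on the circle is

$$\mathcal H\nu(z)=\int_{[0,1)}\frac{1+\zeta}{1-\zeta}\,d\nu(t),\qquad \zeta=e^{2\pi i(z-t)},\quad\operatorname{Im}z>0.$$

It is an analytic function of $e^{2\pi iz}$ in the unit disc. Its real part is $\mathcal Q\nu$, and its value at $i\infty$ is the total mass of $\nu$.

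LEMMA 6. *We have $\mathcal H(g\sigma)=g\,\mathcal H\sigma$. On the line $\operatorname{Im}z=1/N$,*

$$|\mathcal H\sigma|\le2\mathcal QP_n,\qquad \mathcal Q\hat p\le3\mathcal QP_n.$$

PROOF. As a function of $t$, $(g(t)-g(z))(1+\zeta)/(1-\zeta)$ is a trigonometric polynomial of degree at most $N$. This proves the identity.

Let $S=\mathcal H\sigma(z)=2\sum_{k>N}\int\zeta^kd\sigma$, where $\operatorname{Im}z=1/N$, so that $|\zeta|^N=e^{-2\pi}$. Multiply the periodic Poisson kernel by $\zeta^N$ and integrate:

$$\int\zeta^N\Big(1+\sum_{k\ge1}(\zeta^k+\bar\zeta^k)\Big)d\sigma=\tfrac12\big(S+e^{-4\pi}\bar S\big).$$

The left side has modulus at most $e^{-2\pi}\mathcal Q|\sigma|(z)$. Hence $|S|\le\frac12\mathcal Q|\sigma|(z)$. Since $|\sigma|\le\sigma+2P_n$, we obtain $|S|\le\frac12|S|+\mathcal QP_n(z)$. Lastly, $\mathcal Q\hat p=\operatorname{Re}S+\mathcal QP_n$. □

We measure the irregularity of the sample by

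$$Y=200^{\ell_j}+MP_n(I_j)\ \text{ on }I_j,\qquad Z=\big(\mathcal Q(Y^4)\big)^{1/4},\qquad Z_x=Z(x+i/N).$$

Then $Z\ge1$, and $Z^4$ is harmonic. Comparison of Poisson kernels gives

$$Y(t)+Z_t\le CZ_x\langle x-t\rangle^{1/2},\qquad \mathcal QP_n(x+i/N)\le CZ_x. \tag{5.1}$$

Since $N\mu\ge c$, Lemma 3 shows that on $\Omega_0$,

$$g^\#(x)\le CZ_xU_x. \tag{5.2}$$

LEMMA 7. *On $\Omega_0$,*

$$|g(x)|+e^{g(x)}\le CZ_x^2(1+U_x). \tag{5.3}$$

*Moreover, there is an analytic function $\Phi$ of $e^{2\pi iz}$, with $0<\Phi(i\infty)\le CZ(i\infty)^2$, such that*

$$\operatorname{Re}\Phi(x+i/N)\ge\tfrac12U_x, \tag{5.4}$$

$$|\arg\Phi(z)|\le\frac\pi2-\frac1{C_0Z(z)^2},\qquad\operatorname{Im}z\ge1/N. \tag{5.5}$$

*Here $C_0\ge1$ depends only on $\gamma$.*

PROOF. By (4.1), $g\ge g(t)-16B$ within distance $1/\{N(1+g^\#(t))\}$ of $t$. By Lemma 6 and (5.1), the integral of $\hat p$ over this interval is at most $CZ_t/N$. Therefore

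$$e^{g(t)}\le CZ_t(1+g^\#(t)).$$

With (5.2), this proves (5.3). It also gives

$$g_+(t)\le\log\{CZ_x^2(1+U_x)\}+5\log\langle x-t\rangle.$$

Integrate this against the Poisson kernel and $P_n$, bounding the cell masses by (5.1). For some $C_1$,

$$\mathcal Q(g_+P_n)(x+i/N)\le C_1Z_x\log\{C_1Z_x^2(1+U_x)\}\le\tfrac14U_x+CZ_x^2.$$

The last step uses $\log(1+U)\le(1+U)/b+\log b$ with $b=4C_1Z_x$.

Let $F=\mathcal H(g\sigma)$. Since $g\hat p\ge-e^\gamma$ and $-g=|g|-2g_+$, there is $C_2$ such that

$$\operatorname{Re}F(x+i/N)\ge\tfrac12U_x-C_2Z_x^2.$$

Taylor's series and (4.1) give $|g(x+i/N)|\le e^Bg^\#(x)$. So Lemma 6, (5.1) and (5.2) give

$$|F(x+i/N)|\le CZ_x^2U_x.$$

Let $G$ be the principal square root of $\mathcal H(Y^4)$. Then $\operatorname{Re}G\ge Z^2$ and $|G|\le\sqrt2\operatorname{Re}G$. Define $\Phi=F+2C_2G$. Since $F(i\infty)=\int g\,d\sigma=0$, we have $\Phi(i\infty)=2C_2Z(i\infty)^2$. At $x+i/N$,

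$$\operatorname{Re}\Phi\ge\tfrac12U_x+C_2\operatorname{Re}G>0,\qquad |\Phi|\le C_0Z_x^2\operatorname{Re}\Phi.$$

This proves (5.4), and (5.5) on the line $\operatorname{Im}z=1/N$.

Above that line $\operatorname{Re}\Phi$ remains positive, so $\arg\Phi$ is bounded and harmonic. Both $\arg\Phi$ and $Z^4$ are the Poisson integrals of their values on the line. Jensen's inequality for the convex function $s\mapsto s^{-1/2}$ now gives (5.5). □

PROOF OF THEOREM 5. We shall choose an exponent $q$ depending only on $\gamma$, and then choose $c$ so that Lemma 4 applies for this $q$.

*A probability bound.* For $y\ge1/N$, the value $Z(x+iy)^4$ is a weighted average of the cell values of $Y^4$, with weights at most $C/\min(Ny,N)$. Use

$$Y^4\le8\cdot200^{4\ell_j}+8(MP_n(I_j))^4\quad\text{on }I_j.$$

Lemma 4 handles the first term. For the second, pass to Poisson counts as in that lemma. The variables $MP_n(I_j)$ are then independent, and each of their moments is bounded in terms of $\gamma$, because $n\ge M$. So the Marcinkiewicz–Zygmund inequality applies directly. We conclude that there is $L\ge1$, depending on $\gamma$ *but not on $q$*, such that for $m\le c_qn$,

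$$\Pr\{Z(x+iy)>L\}\le C_q\min(Ny,N)^{-q},\qquad EZ_x^q\le C_q. \tag{5.6}$$

*Choice of a curve.* Let $k_1$ be the least nonnegative integer with $2^{k_1}\ge N$. For $j\in\mathbb Z$ and $0\le k\le k_1$, call $(j,k)$ *exceptional* if $Z((j+i2^k)/N)>L$. Let $\Omega_1$ be the event that $\Omega_0$ occurs and no pair $(j,k_1)$ is exceptional. Then

$$\Pr(\Omega_1^c)\le C_qN^{1-q}. \tag{5.7}$$

By Harnack's inequality there is $L'\ge L$, an absolute multiple of $L$, such that each nonexceptional pair satisfies

$$Z(x+iy)\le L'\quad\text{for } j\le Nx\le j+1,\ \ 2^k\le Ny\le2^{k+1}.$$

On $\Omega_1$, the maximum principle also gives $Z\le L'$ wherever $Ny\ge2^{k_1}$. Set $\beta=1/(3C_0L'^2)$ and $\epsilon=\beta/\pi$, and define

$$\tau(x)=\max\Big\{2,\ \sup_{(j,k)\text{ exceptional}}\big(2^{k+2}-\beta|Nx-j|\big)\Big\},\qquad z(x)=x+\frac{i\tau(x)}N.$$

The function $\tau$ is periodic and piecewise linear, and the curve $z(x)$ has slope at most $\beta$.

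Suppose $j=\lfloor Nx\rfloor$ and $2^k\le\tau(x)<2^{k+1}$. Then $(j,k)$ cannot be exceptional, since otherwise $\tau(x)\ge2^{k+2}-\beta\ge2^{k+1}$. Thus $Z\le L'$ along the curve on $\Omega_1$, and (5.5) gives

$$|\arg\Phi(z(x))|\le\pi/2-3\beta.$$

Also, by (5.6), for $s\ge1$ and $q\ge s+2$,

$$E\tau(x)^s\le2^s+C_q\sum_{k\ge0}2^{(k+2)s}\big(2^{k+3}/\beta+1\big)2^{-(k-1)q}\le C_{q,s}. \tag{5.8}$$

*Integration along the curve.* Work on $\Omega_1$. The function $\Phi^{1+2\epsilon}$ is a power series in $e^{2\pi iz}$ that converges uniformly on the curve. Therefore

$$\int_0^1\Phi(z(x))^{1+2\epsilon}z'(x)\,dx=\Phi(i\infty)^{1+2\epsilon}.$$

The argument of the integrand is at most $(1+2\epsilon)(\pi/2-3\beta)+\beta\le\pi/2-\beta$ in absolute value. Take real parts, and use $|z'|\ge1$ and $Z(i\infty)\le L'$, to obtain

$$\int_0^1|\Phi(z(x))|^{1+2\epsilon}dx\le C. \tag{5.9}$$

Next, represent $\operatorname{Re}\Phi(z(x))$ as the Poisson integral of its positive values on the line $\operatorname{Im}z=1/N$. For $|t-x|\le1/N$, the kernel is at least $cN/\tau(x)$ and $U_t\ge cU_x$. By (5.4), $U_x\le C\tau(x)|\Phi(z(x))|$. So (5.3) gives

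$$|g(x)|+e^{g(x)}\le CZ_x^2\,\tau(x)\big(1+|\Phi(z(x))|\big).$$

Define $s$ by $1/s=1/(1+\epsilon)-1/(1+2\epsilon)$, and take $q=\max(4s,34)$. Hölder's inequality on $\Omega_1\times[0,1]$, with (5.6), (5.8) and (5.9), gives

$$E\Big[\int(|g|+e^g)^{1+\epsilon};\,\Omega_1\Big]\le C.$$

On $\Omega_1^c$ use $|g|+e^g\le C(1+\varphi(\hat h))$ and $\epsilon\le1$. By Lemma 5, (5.7) and the Cauchy–Schwarz inequality, this event contributes at most $C(m^{33}N^{1-q})^{1/2}\le C$. □

**6. Proof of the main result.**

PROOF OF THEOREM 4. Here constants depend only on $\epsilon$. The first hypothesis gives $v\le\rho$, hence $m/n\le\rho$ and $\sqrt\rho\le\delta$. Let $q=1+1/\epsilon$ and $t=\sqrt{6q}\,\delta$, which is at most $1/2$ if $c_\epsilon$ is small. Put $w^\circ=|w|1_{\{|w|>t\}}$. By Lemma 2 and Hölder's inequality,

$$T:=EP\big[w^\circ(1+\varphi(\hat h))\big]+E\int p^*w^\circ\le CH\sqrt\rho\,\frac m{eHn}\le C\delta R_m.$$

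Let $V=\int p^*v$. By (3.1), and since $Pv^2\le\rho m/n$,

$$|V-m/n|\le P\big[|e^{h^*}-1|v\big]\le\sqrt{2\rho D_m^*m/n}+\rho D_m^*\le2\delta R_m.$$

Take expectations in (3.3), noting that $EP(wh^*)=0$. Lemma 2 gives

$$(1-t)ED_m\le D_m^*+\tfrac12V(1+C\rho)+T\le(1+C\delta)R_m.$$

For the lower bound, apply (3.4) with $s=w1_{\{|w|\le t\}}$. By (2.2), $\int(\hat p-p^*)w=Pw^2$, which has mean $m/n$. By (3.1), replacing $w$ by $s$ changes this mean by at most $2T$. Lemma 2 now gives

$$ED_m\ge D_m^*+m/n-2T-\big(\tfrac12+2\sqrt\rho\big)V\ge(1-C\delta)R_m.\qquad\square$$

PROOF OF THEOREM 1. For $u\in S_m$, we have $\|u\|_\infty^2\le(m+1)\int u^2$ in the trigonometric case and $\|u\|_\infty^2\le(m+1)^2\int u^2$ in the polynomial case [Barron and Sheu (1991), (7.6) and Lemma 6].

In the trigonometric case, apply Theorem 4 with $\rho=e^\gamma(m+1)/n$, with $\epsilon$ from Theorem 5, and with $H=C$. In the polynomial case, apply it with $\rho=e^\gamma(m+1)^2/n$, $\epsilon=3$ and $H=Cm^9$, as permitted by Lemma 5. □

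*Approximation errors.* If $f_m\in S_m$ is uniformly bounded, then $D_m^*\le P\varphi(f_m-f)\le C\|f-f_m\|_2^2$, where $C$ also depends on that bound.

In the trigonometric case take $f_m=f*\psi_{N/2}$. It is uniformly bounded and converges to $f$ in $L_2$. By Parseval's identity, the error is $O(m^{-r})$ when $f\in W_2^r$.

For polynomials and $r\ge2$, the Legendre partial sums are uniformly bounded and have $L_2$ error $O(m^{-r})$ [Barron and Sheu (1991), (7.4) and (7.5)]. Their $L_2$ bound also holds for $r=1$. In that case, let $\mathcal L$ be the orthogonal projection onto polynomials of degree less than $m$, and put $f_m(x)=f(0)+\int_0^x\mathcal Lf'$. With $u=f-f_m$ and $u_1(x)=\int_x^1u$, we have $\|u\|_\infty\le\|f'\|_2$ and

$$\|u\|_2^2=\int u'(u_1-\mathcal Lu_1)\le Cm^{-1}\|f'\|_2\|u\|_2.$$

This verifies the approximation claims in Remarks 1 and 3.

**7. Lower bounds.**

PROOF OF THEOREM 2. (i) Let $J$ be the Fejér kernel of degree $k=\min(N,n)$, and put $V=J*(P_n-P)$. When $\hat p$ exists, (2.2) gives $V=J*(\hat p-p)$, so $\|\hat p-p\|_1\ge\|V\|_1$.

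We have $0\le J\le k+1$, $\int J=1$ and $\int(J-1)^2\ge ck$. Hence $EV(x)^2\ge ck/n$ and $EV(x)^4\le C(k/n)^2$. Hölder's inequality gives $E|V(x)|\ge c\sqrt{k/n}$. By the inequalities of Pinsker and Jensen, $ED_m\ge\frac12(E\|V\|_1)^2\ge ck/n$.

(ii) If $m\ge2n$, then $\prod_i\sin^2\pi(x-X_i)$ belongs to $S_m$ and contradicts (2.2), so $D_m=\infty$. Assume therefore that $m<2n$. Choose $b>\min p$ and a small $a>0$ so that $p\le b$ on an interval of length $3a$ and

$$\liminf\pi aN/n>-\log(1-2ab). \tag{7.1}$$

Consider the event that $X_1$ lies in the middle third of this interval and no other observation is within distance $a$ of $X_1$. Its probability is at least $ae^{-\gamma}(1-2ab)^{n-1}$. With $T_{N-1}$ the Chebyshev polynomial, put

$$u(x)=\frac{T_{N-1}^2\big(\cos\pi(x-X_1)/\cos\pi a\big)}{T_{N-1}^2(1/\cos\pi a)}.$$

This is a trigonometric polynomial of degree $N-1$, with $0\le u\le1$ and $u(X_1)=1$. Since $1/\cos\pi a\ge\cosh\pi a$, we have $u\le\vartheta^2$ at distance $a$ or more from $X_1$, where $\vartheta=2e^{-\pi a(N-1)}$.

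On the event considered, if $\hat p$ exists, (2.2) gives

$$\int u\hat p\ge\frac1n,\qquad\int u(x)\sin^2\pi(x-X_1)\,\hat p(x)\,dx\le\vartheta^2.$$

So $\hat p$ gives mass at least $1/(2n)$ to the set where $\sin^2\pi(x-X_1)\le2n\vartheta^2$. This set has length at most $\sqrt{2n}\,\vartheta$. Hence $\|e^{\hat g}\|_\infty\ge cn^{-3/2}/\vartheta$.

By (3.1), $\|\hat g\|_\infty\le(m+1)\|\hat g\|_1\le Cm(1+D_m)$. Combining this with (4.2) gives $1+D_m\ge cn^{-9/2}e^{\pi aN}$. Multiply by the probability of the event and use (7.1). □

**8. Choice of the dimension.**

PROOF OF THEOREM 3. Put $\alpha=\eta/64$. Constants may now depend on $\eta$, and a subscript $m$ indicates the family. Let $r_m$ be the residual of $f$ after projection onto $S_m$ in $L_2(p)$.

The criterion differs from $A_m=-P_n\hat h_m+m/n$ by a term free of $m$. Since $P(w_mf)=(P_n-P)(f-r_m)$, identity (3.2) gives

$$A_m-D_m=P[w_m\varphi(\hat h_m)]+(m/n-Pw_m^2)+(P_n-P)r_m. \tag{8.1}$$

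We first bound $r_m$. If $f_m$ is the Fourier partial sum of $f$, then $\|f-f_m\|_\infty\le C\log n$. By orthogonality and (3.1),

$$\|f-f_m\|_2^2=-\int(f-f_m)h_m^*\le C\|f-f_m\|_2\sqrt{D_m^*}+CD_m^*\log n.$$

Hence $Pr_m^2\le CD_m^*\log n$. Also $\|r_m\|_\infty\le C\sqrt m$.

Let $\Omega$ be the event that, for all $m\le\bar m$,

$$\|w_m\|_\infty\le\alpha,\qquad|(P_n-P)r_m|\le\alpha R_m+C(\log n)^2/n.$$

The norm $\|w_m\|_\infty$ is at most twice the maximum of $|w_m|$ over a fixed grid of $Cm$ points. So (3.5), together with Bernstein's inequality for $r_m$, gives $\Pr(\Omega^c)\le Cn^{-16}$ when $c$ is small and $C$ is large.

Next let $W=\max_{m\le\bar m}(|Pw_m^2-m/n|-\alpha m/n)_+$. The statistic $nPw_m^2=n^{-1}\sum_{i,j}K(X_i,X_j)$ has mean $m$. Its diagonal and off-diagonal parts are uncorrelated, with variances at most $m$ and $2m$. Thus

$$E\big(|Pw_m^2-m/n|-\alpha m/4n\big)_+\le12/(\alpha n).$$

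Choose $C\log n$ dimensions so that every other dimension lies between two chosen ones whose ratio is at most $1+\alpha/4$. Since $Pw_m^2$ is nondecreasing in $m$, summing the last bound over the chosen dimensions gives $EW\le C\log n/n$.

On $\Omega$, (3.2) and (3.1) give $Pw_m^2\le(2D_mPw_m^2)^{1/2}+\alpha D_m$, so $Pw_m^2\le4D_m$. As $D_m^*\le D_m$, it follows that $R_m\le5D_m+W$. By (8.1),

$$|A_m-D_m|\le16\alpha D_m+3W+C(\log n)^2/n$$

for every $m\le\bar m$. Since $\hat m$ minimizes $A_m$, on $\Omega$ we have

$$D_{\hat m}\le(1+\eta)\min_{m\le\bar m}D_m+CW+C(\log n)^2/n.$$

Finally, Lemma 5 and Hölder's inequality give

$$E[D_{\hat m};\Omega^c]\le\sum_{m\le\bar m}(ED_m^4)^{1/4}\Pr(\Omega^c)^{3/4}\le Cn^{-2}.$$

Taking expectations completes the proof. □
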